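\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\pos}{pos}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\dd{\,\mathrm{d}}
\def\HH{\mathrm{H}}

\title{An ellipsoid formula for the convex hull of samples from spherically symmetric distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Take $N\ge d$ independent spherically symmetric points in $\R^d$, $d\ge2$, with no atom at the origin, and let $S_{(1)}>\dots>S_{(d)}$ be the $d$ largest of their first coordinates. We prove that the convex hull of these points and the origin covers any given point with exactly the same probability as a randomly rotated ellipsoid with semi-axes $S_{(1)},\dots,S_{(d)}$, taken to be $\{0\}$ if $S_{(d)}\le0$. An explicit correction removes the origin from the hull. This gives exact laws for the value of a spherically symmetric random linear program and for the support function of an isotropic Poisson zero cell in a given direction.

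For i.i.d.\ samples, the formula determines the number of samples needed to capture a point up to absolute constants, in every dimension and for every radial distribution. If the logarithm of the radius has a log-concave tail function, then as $d\to\infty$ we obtain a normal limit for this number, and the asymptotic value of the expected vertex number uniformly in the sample size and the distribution. For Pareto radii of fixed index $k$, the expected probability measure of the hull tends to one if and only if $N/d^{1+k/2}\to\infty$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider independent points $X_1,X_2,\dots$ with a common spherically symmetric distribution in $\R^d$, and let $\HH_N$ be the convex hull of the first $N$ of them. We determine the probability that $\HH_N$ contains a given point. Averaging over the point gives $p_{N,d}=P(X_{N+1}\notin\HH_N)$. By Efron's identity \cite{efron}, it also gives the expected number of vertices, $\E[V_{N+1}]=(N+1)p_{N,d}$.

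In the language of Balestriero et al.\ \cite{balestriero}, $p_{N,d}$ is the probability that a new observation cannot be interpolated from the training data. Zhao, Tong and Huang \cite{zhao} asked how large $N$ must be for $p_{N,d}$ to vanish as $d\to\infty$, and how the answer depends on the tail of the distribution. The classical results of Carnal \cite{carnal} and Dwyer \cite{dwyer} keep $d$ fixed and do not answer this question. Having no formula for the vertex number, Zhao et al.\ bounded it by the facet number, and arrived at sufficient conditions in which $N$ is at least exponential in $d$.

Their facet formula rests on a product rule. The distance from the origin to the flat through $d-1$ sample points has the same law as the shortest of their $d-1$ projections to a fixed plane. This suggests that more of the hull might be described by order statistics of a projection. We show that a projection to a \emph{line} describes the whole law of its radial function.

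Section \ref{sec:formula} states this identity, which is the main contribution of the paper. It is exact for all $N\ge d$ and needs no assumption on the tails. In Section \ref{sec:families} we derive the asymptotic value of $p_{N,d}$ as $d\to\infty$, uniformly in $N$, under a log-concavity condition that allows polynomial, exponential and truncated tails. Section \ref{sec:complexity} treats the sample complexity of interpolation. The proofs are in the appendices.

We use the following notation. Throughout, $d\ge2$, and every distribution is spherically symmetric and has no atom at the origin. For a sample point $X$ with first coordinate $S$, put $F(x)=P(|X|\ge x)$ and $G(x)=P(S\ge x)$. Let $R\in(0,\infty]$ be the essential supremum of $|X|$. Then $G$ is a continuous decreasing bijection from $(0,R)$ onto $(0,\frac12)$. The first coordinates of $X_1,\dots,X_N$ are $S_1,\dots,S_N$, and their ordered values are $S_{(1)}>\dots>S_{(N)}$. Besides $\HH_N$ we use
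\[
\HH_N^0=\conv(0,X_1,\dots,X_N),\qquad \HH_N^\pm=\conv(\pm X_1,\dots,\pm X_N).
\]
The gauge $\|x\|_K=\inf\{t>0:x\in tK\}$ is the reciprocal of the radial function of $K$, and $\pos$ denotes the positive hull. The vector $g$ is standard Gaussian in $\R^d$ and independent of everything else, and $\theta=g/|g|$. We write $a\sim b$ if $a/b\to1$. The letter $C$ denotes absolute constants.

\section{Related work}

Wendel \cite{wendel} computed $P(x\in\HH_N)$ for $x=0$, and Jewell and Romano \cite{jewell} treated other points in the plane. In higher dimensions, the exact results known to us concern special distributions. They include Gaussian samples \cite{kz-absorption,schange}, beta and beta prime samples \cite{k-angles,steigenberger}, and Brownian paths \cite{k-brownian}. These results are expressed by integrals of signed or complex functions. Kabluchko and Zaporozhets \cite{kz-volume} related the expected volume of a Gaussian polytope to multiple order statistics, which is the closest precedent for our use of order statistics.

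For arbitrary distributions, Hayakawa et al.\ \cite{hayakawa} showed that the number of samples needed to capture $x$ with probability $\frac12$ lies between $1/(2\alpha)$ and $\lceil3d/\alpha\rceil$. Here $\alpha$ is the half-space depth of $x$, which equals $G(|x|)$ in our setting. Extending the wet-part estimates of B\'ar\'any and Larman \cite{barany}, Pafis \cite{pafis} determined $p_{N,d}$ up to factors depending on $d$, for log-concave distributions and under a doubling condition. High-dimensional thresholds for the measure of the hull were obtained in \cite{pivovarov,bonnet,brazitikos}.

Random linear programs with spherically symmetric constraints form the model of Borgwardt \cite{borgwardt}. The first-order asymptotics of the optimal value for Gaussian constraints are in \cite{bakhshi}. For the relation between faces of $\HH_N^\pm$ and $\ell_1$ minimization, see Donoho and Tanner \cite{donoho}. In the Gaussian case, Stojnic \cite{stojnic} wrote the success probability as a sum of products of angles, and Goldstein et al.\ \cite{goldstein} proved a normal approximation for it.

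Two ideas in our proof have earlier sources. The counting argument of Lemma \ref{lem:count} is the one behind the distribution-free theorem of Campi and Garatti \cite{campi} on random convex programs. The comparison of slices in Lemma \ref{lem:product} is related to the canonical decomposition of Ruben and Miles \cite{ruben}. They use families of distributions whose slices stay in the family, whereas we allow the distribution to change.

\section{Ellipsoid formula}\label{sec:formula}

In this section the points need not be identically distributed. Fix a unit vector $u$. If $u\in\pos(X_1,\dots,X_N)$, then almost surely the ray in direction $u$ leaves $\HH_N^0$ through a unique facet $\conv(X_i:i\in I)$, where $|I|=d$. Let $h$ be the distance from the origin to the hyperplane of this facet. Let $I^*$ be the set of indices of the $d$ largest among $S_1,\dots,S_N$.

For $J=\{j_1<\dots<j_d\}\subset\{1,\dots,N\}$, define the ellipsoid
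\[
\mathcal E_J=\Big\{y\in\R^d:\sum_{i=1}^d\frac{y_i^2}{S_{(j_i)}^2}\le1\Big\}\quad\text{if }S_{(j_d)}>0,
\]
and put $\mathcal E_J=\{0\}$ otherwise. Write $\mathcal E=\mathcal E_{\{1,\dots,d\}}$.

\begin{theorem}\label{thm:main}
Let $N\ge d\ge2$, and let $X_1,\dots,X_N$ be independent and spherically symmetric, with no atom at the origin. For every bounded measurable $\Psi$,
\begin{equation}\label{eq:joint}
\E\Big[\Psi\big(I,h,\|u\|^2_{\HH_N^0}\big);\ u\in\pos(X_1,\dots,X_N)\Big]
=\E\Big[\Psi\Big(I^*,S_{(d)},\sum_{i=1}^d\frac{\theta_i^2}{S_{(i)}^2}\Big);\ S_{(d)}>0\Big].
\end{equation}
The same identity holds for $\HH_N^\pm$ and its exit facet if every $S_i$ is replaced by $|S_i|$ and the two restricting events are omitted. Moreover, for every $x\ne0$,
\begin{align}
P(x\in\HH_N^0)&=P(|x|\theta\in\mathcal E),\label{eq:cover0}\\
P(x\in\HH_N)&=P(|x|\theta\in\mathcal E)-\sum_{|J|=d,\ N\in J}P(|x|\theta\in\mathcal E_J).\label{eq:cover}
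\end{align}
\end{theorem}

The proof is given in Appendix \ref{app:main}. Each term of the last sum requires $S_{(N)}>0$, so
\begin{equation}\label{eq:correction}
0\le P(x\in\HH_N^0)-P(x\in\HH_N)\le\binom{N-1}{d-1}2^{-N}\le\frac{d}{N^{3/2}}.
\end{equation}
As $x\to0$, formula \eqref{eq:cover} reduces to Wendel's formula $P(\Bin(N-1,\frac12)\ge d)$.

The theorem concerns one direction at a time and says nothing about joint laws in several directions. It does imply that $\HH_N^0$ and $\mathcal E$ have the same expected mass under every $\sigma$-finite rotation invariant measure. For example, if $\omega_d$ is the volume of the unit ball, then
\[
\E[\mathrm{vol}(\HH_N^0)]=\omega_d\,\E[S_{(1)}\cdots S_{(d)};\ S_{(d)}>0].
\]
Similarly, $p_{N,d}$ equals $P(X_{N+1}\notin\mathcal E)$ up to the error in \eqref{eq:correction}. Polarity gives the next result.

\begin{corollary}\label{cor:polar}
\emph{(a)} Under the assumptions of Theorem \ref{thm:main}, the optimal value
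\[
\sup\{\langle u,y\rangle:\ \langle X_i,y\rangle\le1\text{ for }1\le i\le N\}
\]
has the law of $\big(\sum_{i=1}^d\theta_i^2/S_{(i)}^2\big)^{1/2}$, read as $+\infty$ when $S_{(d)}\le0$.

\emph{(b)} Consider a Poisson hyperplane process whose intensity measure is rotation invariant, locally finite and infinite, and gives no mass to hyperplanes through the origin. Let $Z$ be the cell containing the origin, and let $t_1<t_2<\cdots$ be the positions at which the hyperplanes cross a fixed ray from the origin. Then $\max_{y\in Z}\langle u,y\rangle$ has the law of $\big(\sum_{i=1}^d\theta_i^2t_i^2\big)^{1/2}$.
\end{corollary}

\begin{example}
The typical cell of a Poisson--Voronoi tessellation of unit intensity is cut out by the bisectors between the origin and the Poisson points. The bisector of a point crosses the segment $[0,tu]$ exactly when that point lies in the ball of radius $t$ around $tu$. Hence the support function of the cell in any given direction has the law of
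\[
\Big(\sum_{i=1}^d\theta_i^2\,(\Gamma_i/\omega_d)^{2/d}\Big)^{1/2},
\]
where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a Poisson process of rate one. For $d=2$ the mean is $2/\pi$, which recovers the classical mean perimeter $4$.
\end{example}

Theorem \ref{thm:main} also applies to faces of any dimension.

\begin{corollary}\label{cor:faces}
Under the assumptions of Theorem \ref{thm:main}, let $1\le k\le d<N$. Let $D_k$ be the distance from the origin to the affine hull of $X_1,\dots,X_k$, and let $A_1>A_2>\cdots$ be the ordered values of $|S_{k+1}|,\dots,|S_N|$. Let $\theta'$ be an independent uniform unit vector in $\R^{d-k+1}$. Then
\[
P\big(\conv(X_1,\dots,X_k)\text{ is a face of }\HH_N^\pm\big)
=P\Big(D_k^2\sum_{i=1}^{d-k+1}\frac{(\theta_i')^2}{A_i^2}>1\Big).
\]
For standard Gaussian points this probability equals
\begin{equation}\label{eq:l1}
P\Big(\sum_{i=1}^{d-k+1}\frac{g_i^2}{A_i^2}>k\Big).
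\end{equation}
\end{corollary}

By the correspondence in \cite{donoho}, \eqref{eq:l1} is the exact probability that $\ell_1$ minimization recovers a given vector in $\R^N$ with $k$ nonzero entries from $d$ Gaussian measurements.

\section{Vertex numbers for three distribution families}\label{sec:families}

From now on the points are i.i.d. In high dimension the weights $\theta_i^2$ tend to average out. Theorem \ref{thm:main} then suggests that, in most directions, $\HH_N$ reaches to the distance $r(d/N)$, where
\begin{equation}\label{eq:r}
r(p)=\E\big[S^{-2}\,\big|\,S>G^{-1}(p)\big]^{-1/2}\quad\text{for }0<p<\tfrac12,
\end{equation}
and $r(p)=0$ for $p\ge\frac12$. We prove this under the following condition.

\begin{definition}
A spherically symmetric distribution is \emph{regular} if $t\mapsto F(e^t)$ is log-concave.
\end{definition}

The condition holds whenever $\log|X|$ has a log-concave density. It therefore covers all spherically symmetric log-concave densities, the multivariate $t$-distributions, Pareto radii, and the densities proportional to $\exp(-|x|^\alpha)$ with $\alpha>0$. The uniform distribution on a sphere is also regular.

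\begin{theorem}\label{thm:vertices}
For every $d\ge4$, every regular distribution in $\R^d$ and every $N\ge1$,
\[
\left|\frac{p_{N,d}}{F(r(d/N))}-1\right|\le Cd^{-1/7}.
\]
In particular, $\E[V_{N+1}]\sim(N+1)F(r(d/N))$ as $d\to\infty$, uniformly in $N$ and in the regular distribution.
\end{theorem}

We have not optimized the exponent $1/7$. Below we evaluate the formula for a standard member of each family in the classification of \cite{carnal,dwyer,zhao}. The proof and the computations are in Appendix \ref{app:vertices}.

\subsection{Polynomial tails}

Let $F(x)=\min(1,x^{-k})$ with $k>0$, and put
\[
c_{d,k}=\E[\theta_1^k;\,\theta_1>0]=\frac{\Gamma(\frac d2)\Gamma(\frac{k+1}2)}{2\sqrt\pi\,\Gamma(\frac{d+k}2)}.
\]
As $d\to\infty$, uniformly in $k>0$ and $N\ge d/c_{d,k}$,
\begin{equation}\label{eq:pareto}
\E[V_{N+1}]\sim\frac{d}{c_{d,k}}\Big(\frac{k}{k+2}\Big)^{k/2}.
\end{equation}
For fixed $k$, the right side is asymptotically equivalent to
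\[
\frac{2\sqrt\pi}{\Gamma(\frac{k+1}2)}\Big(\frac{k}{2k+4}\Big)^{k/2}d^{1+k/2}.
\]
So the vertex number is polynomial in $d$, although the limiting facet number found in \cite{zhao} is exponential. For $k=1$ we get $\sqrt{2\pi/3}\,d^{3/2}$. This agrees with Kabluchko's result \cite{k-zero} for the facets of the stationary isotropic Poisson zero cell, which is polar to the limit polytope.

\subsection{Exponential tails}

For the standard Gaussian distribution, let $d\to\infty$ and $N/d\to\infty$. Then
\begin{equation}\label{eq:gauss}
p_{N,d}\sim P\Big(\chi_d^2\ge2\log\frac Nd-\log\Big(4\pi\log\frac Nd\Big)+2\Big).
\end{equation}
There is no upper restriction on $N$, so the ratio of the two sides tends to one however small they are.

\subsection{Truncated tails}

For the uniform distribution in the unit ball, let $d\to\infty$ and $(\log N)/d\to\infty$. Then
\begin{equation}\label{eq:ball}
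p_{N,d}\sim1-\exp\Big(-\frac d2\,N^{-2/(d+1)}\Big).
\end{equation}
When the right side has a limit in $(0,1)$, this is the phase transition of Bonnet et al.\ \cite{bonnet}. Formula \eqref{eq:ball} remains valid for all larger $N$.

\section{Sample complexity of interpolation}\label{sec:complexity}

For $0<|x|<R$, let $T_x=\min\{N:x\in\HH_N\}$ be the number of samples needed to capture $x$. Let $n(x)$ be the unique real solution $n>2d$ of
\begin{equation}\label{eq:n}
\frac1d\sum_{j=1}^d\frac1{G^{-1}(j/n)^2}=\frac1{|x|^2}.
\end{equation}
It exists because the left side decreases continuously from $\infty$ to $R^{-2}$. The next theorem does not assume regularity. For spherically symmetric distributions, it closes the gap of order $d$ between the bounds of \cite{hayakawa}.

\begin{theorem}\label{thm:all}
For every $d\ge2$, every spherically symmetric distribution with no atom at the origin, every $x$ with $0<|x|<R$ and every $N\ge1$,
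\[
P(T_x\le N)\le\frac{7N}{n(x)},\qquad P(T_x>N)\le8\exp\Big(-\frac{N}{8n(x)}\Big).
\]
In particular, the mean and the median of $T_x$ are within absolute constant factors of $n(x)$.
\end{theorem}

For regular distributions we can also find the fluctuations of $T_x$. The function $r$ is a decreasing bijection from $(0,\frac12)$ onto $(0,R)$, since $\E[S^{-2};S>0]=\infty$. Define $q(x)$ by $r(q(x))=|x|$, and put
\[
\tau(p)=\frac{\Var(S^{-2}\mid S>s)}{\E[s^{-2}-S^{-2}\mid S>s]^2},\qquad s=G^{-1}(p).
\]

\begin{theorem}\label{thm:clt}
Let $d\ge4$, let the distribution be regular, let $0<|x|<R$, and write $q=q(x)$. Then $G(|x|)\le q\le e\,G(|x|)$ and $0\le\tau(q)\le1$. With $\Phi$ the standard normal distribution function,
\[
\sup_{N\ge1}\left|P(T_x\le N)-\Phi\left(\frac{Nq-d}{\sqrt{d\,(1-q+3\tau(q))}}\right)\right|\to0\quad\text{as }d\to\infty,
\]
uniformly in $x$ and in the regular distribution.
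\end{theorem}

Both theorems are proved in Appendix \ref{app:complexity}. For Pareto radii and $|x|^2\ge1+2/k$, we have $q/G(|x|)=(1+2/k)^{k/2}$, so the constants $1$ and $e$ are best possible. For Gaussian samples and $|x|\to\infty$, we have $q\sim eG(|x|)$ and $\tau(q)\to1$. In that case $T_x$ is close to $d/(eG(|x|))$, with relative fluctuations of size $2/\sqrt d$.

\begin{example}
Without regularity, $T_x$ need not concentrate. Let $|X|=1/\delta$ with probability $\delta$ and $|X|=1$ otherwise, and take $|x|^{-2}=1-1/d$. Let $\delta\to0$ and $N\delta\to y\in(0,\infty)$. The number of distant points with positive first coordinate converges in law to a Poisson variable $M$ with mean $y/2$. The corresponding semi-axes of $\mathcal E$ tend to infinity and the others tend to one. Hence $P(T_x\le N)\to P(\sum_{i\le\min(M,d)}\theta_i^2\ge1/d)$. As $d\to\infty$, this tends to $P(\chi_M^2\ge1)$, which lies in $(0,1)$ for every $y$.
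\end{example}

Finally, we return to the question of \cite{zhao}. Since $p_{N,d}$ is non-increasing in $N$, formulas \eqref{eq:pareto}--\eqref{eq:ball} give the necessary and sufficient conditions in Table \ref{tab:cond}.

\begin{table}[!ht]
\centering
\begin{tabular}{ll}
\hline
Distribution & $p_{N,d}\to0$ if and only if\\
\hline
Pareto radius with fixed index $k$ & $N/d^{1+k/2}\to\infty$\\
Standard Gaussian & $(\log N-d/2)/\sqrt d\to\infty$\\
Uniform in a ball & $N^{2/(d+1)}/d\to\infty$\\
\hline
\end{tabular}
\caption{Sample complexity of interpolation as $d\to\infty$.}
\label{tab:cond}
\end{table}

The last two conditions do not change if $N$ is multiplied by $d$, so they can also be reached through depth estimates. In the first row this factor matters, and the depth bounds of \cite{hayakawa} give only sufficiency. That row shows that the exponential sample size obtained in \cite{zhao} for polynomial tails is far from necessary.

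\appendix

\section{Proof of Theorem \ref{thm:main} and its corollaries}\label{app:main}

Our distributions give no mass to affine hyperplanes. So, almost surely, any $d$ of the vectors $u,g,X_1,\dots,X_N$ are linearly independent, and no $d+1$ points $\pm X_i$ with distinct indices lie on a hyperplane. We discard the exceptional null sets without further mention.

Let $\mathcal C=\pos(X_1,\dots,X_d)$. Let $\ell$ be the linear functional with $\ell(X_1)=\dots=\ell(X_d)=1$, and let $h_0$ be the distance from the origin to the hyperplane $\{\ell=1\}$.

\begin{lemma}\label{lem:count}
If $X_1,\dots,X_d$ are i.i.d., then $P(g\in\mathcal C,\ h_0>t)=G(t)^d$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\nu(\cdot)=P(g\in\mathcal C,\ h_0\in\cdot)$, and extend the sample to any size $N\ge d$. The ray through $g$ meets exactly one facet of $\HH_N^\pm$. There are $2^d\binom Nd$ choices of indices and signs for this facet, all equally likely. The facet is $\conv(X_1,\dots,X_d)$ exactly when $g\in\mathcal C$ and $|\ell(X_j)|<1$ for all $j>d$. Hence
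\begin{equation}\label{eq:moments}
2^d\binom Nd\int(1-2G(t))^{N-d}\,\nu(\mathrm dt)=1\qquad\text{for all }N\ge d.
\end{equation}
Let $\nu^*$ be the law of $\min_{i\le d}S_i$ restricted to $(0,\infty)$. It also satisfies \eqref{eq:moments}, because exactly one choice of indices and signs describes the $d$ largest of $|S_1|,\dots,|S_N|$.

The images of $\nu$ and $\nu^*$ under $1-2G$ are thus finite measures on $[0,1]$ with the same moments, so they coincide. Both $\nu$ and $\nu^*$ are carried by $(0,R)$, where $G$ is strictly decreasing. Therefore $\nu=\nu^*$.
\end{proof}

The next lemma is the central step. It adds a weight to Lemma \ref{lem:count} by applying that lemma to a different distribution.

\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_d$ be independent. For all $t\ge0$ and $\lambda\ge0$,
\begin{equation}\label{eq:product}
\E\big[e^{-\lambda\ell(g)^2/2};\ g\in\mathcal C,\ h_0>t\big]
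=\prod_{i=1}^d\E\Big[\frac{S_i}{\sqrt{S_i^2+\lambda}};\ S_i>t\Big].
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that the points have a common density $\varphi(|x|^2)$, where $\varphi$ is bounded, has compact support and vanishes on $(-\infty,0)$. The density of $S$ is
\[
f_\varphi(s)=\int_{\R^{d-1}}\varphi(s^2+|z|^2)\dd z.
\]
We use the affine Blaschke--Petkantschin formula \cite[Theorem 7.2.7]{schneider}. For a measurable $\Psi\ge0$ that is invariant under simultaneous rotations, it states that
\[
\int_{(\R^d)^d}\Psi(x_1,\dots,x_d)\dd x
=b_d\int_0^\infty\int_{(\R^{d-1})^d}\Psi\big((h,z_1),\dots,(h,z_d)\big)\Delta(z)\dd z\dd h.
\]
Here $\Delta(z)$ is the $(d-1)$-volume of $\conv(z)=\conv(z_1,\dots,z_d)$, and $b_d$ depends only on $d$.

Write $g=(g_1,g')$. For the points $(h,z_i)$ we have $\ell(g)=g_1/h$, and $g\in\mathcal C$ means that $\ell(g)\ge0$ and $g'\in\ell(g)\conv(z)$. The variable $\ell(g)$ has density $(2\pi)^{-1/2}he^{-h^2y^2/2}$ at $y$. So the left side of \eqref{eq:product} equals
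\begin{equation}\label{eq:left}
\int_t^\infty h\,A_\varphi(h^2,h^2+\lambda)\dd h,
\end{equation}
where
\[
A_\varphi(a,b)=\frac{b_d}{\sqrt{2\pi}}\int_{(\R^{d-1})^d}\int_0^\infty e^{-by^2/2}P\big(g'\in y\conv(z)\big)\dd y\ \Delta(z)\prod_{i=1}^d\varphi(a+|z_i|^2)\dd z.
\]
Taking $\lambda=0$ and using Lemma \ref{lem:count}, we get
\begin{equation}\label{eq:untilted}
\int_{t'}^\infty v\,A_\psi(v^2,v^2)\dd v=\Big(\int_{t'}^\infty f_\psi(v)\dd v\Big)^d
\end{equation}
for all $t'\ge0$ and every $\psi$ of the same kind as $\varphi$. Both sides are homogeneous of degree $d$ in $\psi$, so $\psi(|x|^2)$ need not have integral one.

Choose $\psi(a)=\varphi(a-\lambda)$ and $t'=\sqrt{t^2+\lambda}$, and substitute $v=\sqrt{h^2+\lambda}$ on both sides of \eqref{eq:untilted}. Then
\[
v\dd v=h\dd h,\qquad A_\psi(v^2,v^2)=A_\varphi(h^2,h^2+\lambda),\qquad f_\psi(v)=f_\varphi(h).
\]
The left side becomes \eqref{eq:left}, and the right side becomes
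\[
\Big(\int_t^\infty\frac{h}{\sqrt{h^2+\lambda}}\,f_\varphi(h)\dd h\Big)^d.
\]
This is \eqref{eq:product}.

An arbitrary common distribution is a weak limit of distributions with such densities. If $t$ is not an atom of $h_0$, the integrands in \eqref{eq:product} are bounded and almost surely continuous under the limit law, so the identity passes to the limit. It extends to all $t\ge0$ by right continuity.

Finally, both sides of \eqref{eq:product} are symmetric multilinear functions of the laws $\mu_1,\dots,\mu_d$ of the points. By homogeneity, they agree when every argument is $c_1\mu_1+\dots+c_d\mu_d$ with $c_i>0$. Comparing the coefficients of $c_1\cdots c_d$ gives the general case.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $S_*=\min_{i\le d}S_i$. Since $\E[e^{-\lambda g_i^2/(2s^2)}]=s/\sqrt{s^2+\lambda}$ for $s>0$, the right side of \eqref{eq:product} equals
\[
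\E\Big[\exp\Big(-\frac\lambda2|g|^2\sum_{i=1}^d\frac{\theta_i^2}{S_i^2}\Big);\ S_*>t\Big].
\]
By uniqueness of Laplace transforms, the law of $|g|^2\ell(\theta)^2$ on $\{\theta\in\mathcal C,h_0>t\}$ equals the law of $|g|^2\sum\theta_i^2/S_i^2$ on $\{S_*>t\}$.

On both sides $|g|^2$ is independent of the remaining variables. Its logarithm has characteristic function $2^{\mathrm iy}\Gamma(\frac d2+\mathrm iy)/\Gamma(\frac d2)$, which has no real zeros. Taking logarithms and Fourier transforms, we may therefore cancel $|g|^2$. On the left, rotation invariance allows us to replace $\theta$ by $u$. As $t$ is arbitrary, we obtain
\begin{equation}\label{eq:square}
\E\big[\Psi(h_0,\ell(u)^2);\ u\in\mathcal C\big]
=\E\Big[\Psi\Big(S_*,\sum_{i=1}^d\frac{\theta_i^2}{S_i^2}\Big);\ S_*>0\Big]
\end{equation}
for every bounded measurable $\Psi$.

The ray leaves $\HH_N^0$ through $\conv(X_1,\dots,X_d)$ exactly when $u\in\mathcal C$ and $\ell(X_j)<1$ for all $j>d$. In that case $h=h_0$ and $\|u\|_{\HH_N^0}=\ell(u)$. Put $\rho(t)=\prod_{j>d}P(S_j<t)$. Given $X_1,\dots,X_d$, the condition on the other points has probability $\rho(h_0)$. Given $S_1,\dots,S_d$, the event $I^*=\{1,\dots,d\}$ has probability $\rho(S_*)$.

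Multiply $\Psi$ by $\rho$ in \eqref{eq:square}, and argue in the same way for every other set of $d$ indices. The coordinates of $\theta$ are exchangeable, so we may put the selected $S_i$ in decreasing order. Summing over the index sets gives \eqref{eq:joint}, and \eqref{eq:cover0} follows. For $\HH_N^\pm$ we use $\rho(t)=\prod_{j>d}P(|S_j|<t)$ and also sum over the $2^d$ choices of signs.

It remains to prove \eqref{eq:cover}. Take $u=x/|x|$. We have $x\in\HH_N^0\setminus\HH_N$ exactly when the ray meets $\HH_N$ and its first point in $\HH_N$ lies beyond $x$. That first point belongs to a unique simplex spanned by $d$ sample points. The event occurs with the simplex $\conv(X_1,\dots,X_d)$ exactly when
\[
u\in\mathcal C,\qquad |x|\ell(u)<1,\qquad \ell(X_j)>1\ \text{ for all }j>d.
\]
By \eqref{eq:square} with the factor $\prod_{j>d}P(S_j>t)$, this has probability
\[
P\Big(S_*=S_{(N)}>0,\ |x|^2\sum_{i=1}^d\frac{\theta_i^2}{S_i^2}<1\Big).
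\]
Now sum over all sets of $d$ indices and relabel the indices by their ranks. Only rank sets containing $N$ contribute, and their total is the sum in \eqref{eq:cover}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:polar}]
By linear programming duality, the value in (a) is $\|u\|_{\HH_N^0}$.

For (b), condition on the distances $a_1\le a_2\le\cdots$ of the hyperplanes from the origin, which tend to infinity. The hyperplanes are $\{\langle X_i,y\rangle=1\}$, where the $X_i$ are independent and uniform on the spheres of radii $1/a_i$. Those with $S_i>0$ cross the positive first axis at $1/S_i\ge a_i$. Almost surely, finitely many hyperplanes already enclose a bounded cell. Hence, for all large $N$, the first $N$ hyperplanes determine both $Z$ and $t_1,\dots,t_d$. Apply (a) and let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:faces}]
Let $\pi$ be the orthogonal projection whose kernel is spanned by the differences of $X_1,\dots,X_k$. It maps these points to a single point $y$ with $|y|=D_k$. Their hull is a face of $\HH_N^\pm$ exactly when some linear functional equals $1$ on them and has absolute value less than $1$ on $X_{k+1},\dots,X_N$. Such a functional factors through $\pi$. So it exists exactly when $y\notin\conv(\pm\pi X_j:j>k)$.

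Given $X_1,\dots,X_k$, the points $\pi X_j$ are independent and spherically symmetric in dimension $d-k+1$, with unchanged one-dimensional marginals. Theorem \ref{thm:main} gives the claim when $k<d$, and the case $k=d$ is immediate. For Gaussian points, the mean of $X_1,\dots,X_k$ is independent of their differences. Hence $kD_k^2$ has the law $\chi^2_{d-k+1}$, which gives \eqref{eq:l1}.
\end{proof}

\section{Proof of Theorem \ref{thm:vertices} and computations for the three families}\label{app:vertices}

Let $Q(p)=G^{-1}(p)^{-2}$ for $0<p<\frac12$, and $Q(p)=\infty$ for $p\ge\frac12$. The variables $U_i=G(S_i)$ are independent and uniform on $(0,1)$. We order them increasingly as $U_{(1)}<\dots<U_{(N)}$. Then \eqref{eq:cover0} reads
\begin{equation}\label{eq:uniform}
P(x\in\HH_N^0)=P\Big(\sum_{i=1}^d\theta_i^2\,Q(U_{(i)})\le|x|^{-2}\Big).
\end{equation}
Let $W,W_1,W_2,\dots$ be further independent uniform variables on $(0,1)$. For $p<\frac12$ put
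\[
\bar Q(p)=\E[Q(pW)]=r(p)^{-2},\qquad m(p)=Q(p)-\bar Q(p)=p\,\bar Q'(p).
\]
Then $\Var Q(pW)=\tau(p)m(p)^2$.

Fix $x$ with $0<|x|<R$, write $q=q(x)$, and define the non-increasing function
\[
\Pi(p)=P\Big(\sum_{i=1}^dg_i^2\big(Q(pW_i)-\bar Q(q)\big)\le0\Big),\qquad p>0.
\]
Conditioning on $U_{(d+1)}$ in \eqref{eq:uniform} gives
\begin{equation}\label{eq:mixture}
P(x\in\HH_N^0)=\E[\Pi(U_{(d+1)})]\qquad\text{for }N>d.
\end{equation}

\begin{lemma}\label{lem:cheb}
For $0<\eta<1$,
\[
\Pi\Big(\frac q{1-\eta}\Big)\le\frac{3(\tau(q)+\eta)}{d\eta^2},\qquad
1-\Pi\big((1-\eta)q\big)\le\frac{3\big(\tau((1-\eta)q)+\eta^2\big)}{d\eta^2}.
\]
\end{lemma}

\begin{proof}
For $p=q/(1-\eta)$ we have
\[
\bar Q(q)-Q(pW)\le Y:=\big(Q(q)-Q(pW)\big)_+-m(q).
\]
Given $pW<q$, which has probability $1-\eta$, the variable $Y$ has mean zero and variance $\tau(q)m(q)^2$. Otherwise $Y=-m(q)$. So $\E[Y]=-\eta m(q)$ and $\E[Y^2]\le(\tau(q)+\eta)m(q)^2$. Since $\E[g_i^4]=3$, Chebyshev's inequality for $\sum g_i^2Y_i$ gives the first bound.

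For $p=(1-\eta)q$, monotonicity of $Q$ gives $\bar Q(q)\ge(1-\eta)\bar Q(p)+\eta Q(p)$. Hence
\[
\bar Q(q)-Q(pW)\ge Y:=\bar Q(p)-Q(pW)+\eta m(p).
\]
Now $\E[Y]=\eta m(p)$ and $\E[Y^2]=(\tau(p)+\eta^2)m(p)^2$. The second bound follows in the same way.
\end{proof}

Let $f$ be the density of $S$. Put $\kappa(s)=sf(s)/G(s)$ for $0<s<R$, and $w(p)=F(r(p))$ for $p>0$.

\begin{lemma}\label{lem:regular}
Let $d\ge4$ and let the distribution be regular.
\begin{enumerate}
\item[(a)] On $(0,R)$, the density $f$ is positive, continuous and non-increasing, $\kappa$ is non-decreasing, and $G/F$ is non-increasing.
\item[(b)] For $p<\frac12$ and every integer $j\ge1$, we have $\E[(Q(p)-Q(pW))^j]\le j!\,m(p)^j$. In particular $\tau(p)\le1$. Also $p/e\le G(r(p))\le p$.
\item[(c)] For all $p,\delta>0$, we have $w(p)\le w(pe^\delta)\le w(p)\exp(\delta+4\delta^{1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
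(a) The density $f_\theta(y)$ of $\theta_1$ is proportional to $(1-y^2)_+^{(d-3)/2}$. The claims about $f$ follow from $f(s)=\E[|X|^{-1}f_\theta(s/|X|)]$. Moreover,
\[
G(e^t)=\int_0^\infty F(e^{t+y})\,e^{-y}f_\theta(e^{-y})\dd y.
\]
The integrand is log-concave in $(t,y)$, so $G(e^t)$ is log-concave by Pr\'ekopa's theorem on marginals \cite{prekopa}. This says that $\kappa$ is non-decreasing. For $y>0$ the ratio $F(e^{t+y})/F(e^t)$ is non-increasing in $t$, and hence so is $G(e^t)/F(e^t)$.

(b) Let $D=Q(p)-Q(pW)$ and $m=m(p)=\E[D]$. For $0\le y<Q(p)-R^{-2}$, put
\[
\Lambda(y)=-\log P(D>y)=\log p-\log G\big((Q(p)-y)^{-1/2}\big).
\]
This function is convex, because $-\log G(e^t)$ is convex and increasing and $t=-\frac12\log(Q(p)-y)$ is convex in $y$. The variable $\xi=\Lambda(D)$ is standard exponential. Jensen's inequality gives $0\le\Lambda(m)\le1$, which is $p/e\le G(r(p))\le p$.

Since $\Lambda$ is convex and $\Lambda(0)=0$, the ratio $\xi/D$ is a non-decreasing function of $D$. As $\E[m\xi-D]=0$, there is a constant $c$ such that $m\xi-D\le0$ when $D<c$ and $m\xi-D\ge0$ when $D>c$. Therefore
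\[
(m\xi)^j-D^j\ge jD^{j-1}(m\xi-D)\ge jc^{j-1}(m\xi-D).
\]
Taking expectations proves the moment bound.

(c) For $p=e^t<\frac12$, write $s=G^{-1}(p)$, $r=r(p)$, $L=r/s>1$ and $\phi(t)=\log(p/G(r))\ge0$. Since $f$ is non-increasing,
\[
\frac1{L^2}=\frac1p\int_s^\infty\frac{s^2}{y^2}f(y)\dd y
\ge\frac{f(r)}p\int_s^r\frac{s^2}{y^2}\dd y=\frac{rf(r)}p\cdot\frac{L-1}{L^2}.
\]
Together with (b), this gives $\kappa(r)\le e/(L-1)$. It follows that
\[
\phi(t)=\int_s^r\kappa(y)\frac{\mathrm dy}y\le\frac{e\log L}{L-1}\le\frac e{\sqrt L}.
\]
The derivative of $\log r$ with respect to $t$ is $-m(p)/(2\bar Q(p))=-(L^2-1)/2$. Hence
\[
\phi'(t)=1-\kappa(r)\frac{L^2-1}2\ge-eL.
\]
These two bounds give $(\phi^3)'\ge-3e^3$, and so $\phi(t)-\phi(t+\delta)\le(3e^3\delta)^{1/3}\le4\delta^{1/3}$ whenever $pe^\delta<\frac12$. By the monotonicity of $G/F$,
\[
\frac{w(pe^\delta)}{w(p)}\le\frac{G(r(pe^\delta))}{G(r(p))}=\exp\big(\delta+\phi(t)-\phi(t+\delta)\big).
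\]
This proves (c) for $pe^\delta<\frac12$. The other cases follow because $w(p)\to1$ as $p\uparrow\frac12$ and $w=1$ on $[\frac12,\infty)$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $N>d\ge4$, let the distribution be regular, and let $0<\varepsilon\le1$. Then
\begin{align*}
P(x\in\HH_N^0)&\le C/(\varepsilon^2d)&&\text{if }Nq\le e^{-\varepsilon}d,\\
P(x\notin\HH_N^0)&\le C/(\varepsilon^2d)&&\text{if }Nq\ge e^{\varepsilon}d,\\
P(x\notin\HH_N^0)&\le\exp(-Nq/(8e))&&\text{if }Nq\ge2ed.
\end{align*}
\end{lemma}

\begin{proof}
The variable $U_{(d+1)}$ has mean $(d+1)/(N+1)$ and variance at most $(d+1)/(N+1)^2$. So $|\log(NU_{(d+1)}/d)|\le\varepsilon/2$ outside an event of probability at most $C/(\varepsilon^2d)$. The first two bounds follow from \eqref{eq:mixture}, from Lemma \ref{lem:cheb} with $1-\eta=e^{-\varepsilon/2}$, and from $\tau\le1$.

If $S_{(d)}\ge|x|$, then $\mathcal E$ contains the ball of radius $|x|$. By Lemma \ref{lem:regular}(b), $G(|x|)\ge q/e$. Hence $P(x\notin\HH_N^0)\le P(\Bin(N,q/e)<d)$, and Chernoff's inequality gives the third bound.
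\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vertices}]
For $N\le d$ both $p_{N,d}$ and $F(r(d/N))$ equal one. Let $N>d$, and put $p=d/N$ and $p^0=P(X_{N+1}\notin\HH_N^0)$. For $|x|\ge R$ set $q(x)=0$; such a point is almost surely not covered, by \eqref{eq:cover0}. Then $q(X_{N+1})$ has distribution function $w$.

Condition on $X_{N+1}$ and apply Lemma \ref{lem:window}. This gives
\[
w(e^{-\varepsilon}p)\Big(1-\frac C{\varepsilon^2d}\Big)\le p^0
\le w(e^\varepsilon p)+\frac C{\varepsilon^2d}\,w(e^2p)+\sum_{j\ge2}w(e^{j+1}p)\exp\big(-e^{j-1}d/8\big).
\]
By Lemma \ref{lem:regular}(c), $w(e^jp)\le Ce^{2j}w(p)$, so the series is at most $Cw(p)/d$. The same lemma gives $|w(e^{\pm\varepsilon}p)/w(p)-1|\le C\varepsilon^{1/3}$. Choosing $\varepsilon=d^{-3/7}$, we obtain $|p^0/w(p)-1|\le Cd^{-1/7}$.

Since $V_{N+1}\ge d+1$, Efron's identity gives $p_{N,d}\ge(d+1)/(N+1)\ge d/N$. So \eqref{eq:correction} yields $0\le p_{N,d}-p^0\le d^{-1/2}p_{N,d}$, which completes the proof.
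\end{proof}

\subsection{Computations for polynomial tails}

For $s\ge1$ we have $G(s)=c_{d,k}s^{-k}$ and $\E[S^{-2}\mid S>s]=\frac k{k+2}s^{-2}$. Thus, for $p\le c_{d,k}$,
\[
r(p)=\sqrt{1+2/k}\,\Big(\frac{c_{d,k}}p\Big)^{1/k},\qquad F(r(p))=\frac p{c_{d,k}}\Big(\frac k{k+2}\Big)^{k/2}.
\]
Taking $p=d/N$ in Theorem \ref{thm:vertices} gives \eqref{eq:pareto}.

\subsection{Computations for exponential tails}

For the Gaussian distribution, $G$ does not depend on $d$. Let $p\to0$ and $s=G^{-1}(p)$. Mills' ratio gives
\[
s^2=2\log(1/p)-\log\big(4\pi\log(1/p)\big)+o(1).
\]
Given $S>s$, the variable $Y=S^2-s^2$ has density proportional to $e^{-y/2}(1+y/s^2)^{-1/2}$ on $(0,\infty)$. Hence $s^4(s^{-2}-S^{-2})=Y/(1+Y/s^2)$ converges, with all moments, to an exponential variable of mean $2$. This yields
\[
r(p)^2=s^2+2+o(1),\qquad\tau(p)\to1,\qquad G(r(p))\sim p/e.
\]
The hazard rate of $\chi_d^2$ is at most $\frac12$. So an error $o(1)$ in $r^2$ changes $F(r)=P(\chi_d^2\ge r^2)$ by a factor $1+o(1)$, uniformly in $d$. This proves \eqref{eq:gauss}.

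\subsection{Computations for truncated tails}

For the ball, $f(s)=a_d(1-s^2)^{(d-1)/2}$ with $a_d\sim\sqrt{d/(2\pi)}$. Therefore
\[
\frac{a_d}{d+1}(1-s^2)^{(d+1)/2}\le G(s)\le\frac{a_d}{(d+1)s}(1-s^2)^{(d+1)/2}.
\]
For $r=r(d/N)$, Lemma \ref{lem:regular}(b) gives $d/(eN)\le G(r)\le d/N$. If $(\log N)/d\to\infty$, the lower estimate for $G$ forces $r\to1$. The two estimates then give $1-r^2\sim N^{-2/(d+1)}$. Since $F(r)=1-\exp(\frac d2\log r^2)$, we obtain \eqref{eq:ball}.

\section{Proofs of Theorems \ref{thm:all} and \ref{thm:clt}}\label{app:complexity}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Write $n=n(x)$ and $L=N/n$. Both bounds are trivial for $N<d$, so let $N\ge d$. Define the probability measures
\[
M=\sum_{i=1}^d\theta_i^2\,\delta_{U_{(i)}},\qquad M_0=\frac1d\sum_{j=1}^d\delta_{j/n}.
\]
By \eqref{eq:n} and \eqref{eq:uniform}, $P(x\in\HH_N^0)$ is the probability of the event
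\[
\mathcal A=\Big\{\int Q\dd M\le\int Q\dd M_0\Big\}.
\]
Let $B_j=\#\{i\le N:U_i\le j/n\}$ and $\Theta_b=\sum_{i\le\min(b,d)}\theta_i^2$, so that $M([0,j/n])=\Theta_{B_j}$. Comparing the quantile functions of $M$ and $M_0$ shows two things. If $\Theta_{B_j}\ge j/d$ for all $j\le d$, then $\mathcal A$ occurs. If $\Theta_{B_j}\le(j-1)/d$ for all $j\le d$, then $\mathcal A$ fails, because $Q$ is strictly increasing on $(0,\frac12]$.

For the first bound, put $A=\max_{1\le b\le d}d\Theta_b/b\ge1$ and $B=\max_{1\le j\le d}B_j/j$. These variables are independent. Each is the maximum of a sequence of averages of exchangeable variables, and such a sequence is a reverse martingale. Doob's inequalities give
\[
\E[A]\le2\,\E[d^2\theta_1^4]^{1/2}\le2\sqrt3,\qquad P(B\ge y)\le L/y.
\]
Hence $P(AB\ge\frac12)\le4\sqrt3\,L\le7L$. If $AB<\frac12$, then $B_1=0$, and for $j\ge2$ we have $\Theta_{B_j}\le AB_j/d<j/(2d)\le(j-1)/d$. So $\mathcal A$ fails, and the first bound follows.

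The second bound is trivial for $L<16$, since $8e^{-2}>1$. Let $L\ge16$ and $b_j=\lceil Lj/2\rceil\ge8j$. Chernoff's inequality gives $P(B_j<b_j)\le e^{-Lj/8}$. If $b_j\ge d$, then $\Theta_{b_j}=1$. Otherwise we use the estimate
\[
P(\Theta_b\le\beta b/d)\le(\beta e^{1-\beta})^{b/2}\qquad(b<d,\ 0<\beta<1)
\]
from \cite[Lemma 2.2]{dasgupta}. With $\beta=\frac18$, it gives $P(\Theta_{b_j}<j/d)\le e^{-b_j/2}\le e^{-Lj/8}$. Thus
\[
P(x\notin\HH_N^0)\le2\sum_{j\ge1}e^{-Lj/8}\le3e^{-L/8}.
\]
Since $N\ge32d$, the correction in \eqref{eq:correction} is at most $P(\Bin(N,\frac12)\le N/4)\le e^{-N/8}\le e^{-L/8}$. This proves the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
The bounds on $q$ and $\tau$ are in Lemma \ref{lem:regular}(b). For the limit, take any sequence of regular distributions, points $x$ and sample sizes $N$, with $d\to\infty$. If $N\le d$, the probability is zero and the normal term tends to zero. So assume $N>d$. By \eqref{eq:correction} we may replace $\HH_N$ by $\HH_N^0$.

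Put $s=G^{-1}(q)$. It suffices to treat subsequences along which
\[
q\to q_0,\qquad\tau(q)\to\tau_0,\qquad\kappa(s)\to\kappa_0\in[0,\infty],\qquad\frac{Nq-d}{\sqrt d}\to z\in[-\infty,\infty].
\]
If $z$ is infinite, apply Lemma \ref{lem:window} with $\varepsilon=\min(1,|\log(Nq/d)|)$. Suppose that $z$ is finite. Since $P(U_{(d+1)}\le p)=P(\Bin(N,p)>d)$, the variable $\sqrt d\log(U_{(d+1)}/q)$ converges in law to a normal variable with mean $-z$ and variance $1-q_0\ge\frac12$.

We claim that, for every fixed $y\ne0$ and $p=qe^{y/\sqrt d}$,
\begin{equation}\label{eq:profile}
\Pi(p)\to P\big(y+\sqrt{3\tau_0}\,g_1\le0\big).
\end{equation}
As $\Pi$ is monotone, \eqref{eq:mixture} and \eqref{eq:profile} give the limit $\Phi(z/\sqrt{1-q_0+3\tau_0})$, as required. To prove \eqref{eq:profile} we use the following consequence of the monotonicity of $f$:
\begin{equation}\label{eq:flat}
P(S\le Lt\mid S>t)\le(L-1)\kappa(t)\qquad(L>1,\ 0<t<R).
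\end{equation}

\emph{Case $\kappa_0=0$.} If $\kappa(t)\to0$, then \eqref{eq:flat} shows that $t^2/S^2\to0$ in probability given $S>t$. This ratio is bounded by one, so $\tau(G(t))\to0$. In particular $\tau_0=0$, and the first bound of Lemma \ref{lem:cheb} gives $\Pi(p)\to0$ for $y>0$.

For $y<0$, put $t=G^{-1}(p)>s$. Then
\[
p\,\kappa(t)=sf(t)+(t-s)f(t)\le q\,\kappa(s)+q-p.
\]
So $\kappa(t)\to0$ and $\tau(p)\to0$. The second bound of Lemma \ref{lem:cheb} gives $\Pi(p)\to1$.

\emph{Case $\kappa_0>0$.} Write $\kappa=\kappa(s)$, $m=m(q)$ and $\delta=|y|/\sqrt d$. Since $G$ is convex on $(0,\infty)$, for large $d$ we have $qe^\delta<\frac12$ and
\[
G^{-1}(qe^\delta)\ge s\Big(1-\frac{e^\delta-1}\kappa\Big).
\]
Hence $Q(qe^\delta)-Q(q)=O(\delta/\kappa)\,Q(q)$. On the other hand, \eqref{eq:flat} with $t=s$ and $L=1+1/(2\kappa)$ gives
\[
m\ge\tfrac12(1-L^{-2})\,Q(q)\ge\frac{Q(q)}{4\kappa+2}.
\]
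As $\kappa$ is bounded away from zero, $Q(qe^\delta)-Q(q)=o(m)$.

The function $t\mapsto Q(e^t)$ is convex for $e^t<\frac12$, because its derivative $2Q(e^t)/\kappa(G^{-1}(e^t))$ is increasing. Therefore
\[
|Q(qe^tv)-Q(qv)|\le Q(qe^\delta)-Q(q)=o(m)\qquad\text{for }|t|\le\delta,\ 0<v\le1.
\]
In particular $m(qe^t)=(1+o(1))m$ uniformly for $|t|\le\delta$, and
\[
\bar Q(p)-\bar Q(q)=\int_0^{y/\sqrt d}m(qe^t)\dd t=\frac{(y+o(1))\,m}{\sqrt d}.
\]
The i.i.d.\ variables $Y_i=g_i^2(Q(pW_i)-\bar Q(q))/m$ thus have mean $(y+o(1))/\sqrt d$ and variance tending to $3\tau_0$. Their third absolute moments are bounded, by Lemma \ref{lem:regular}(b). By Lyapunov's theorem, or by Chebyshev's inequality if $\tau_0=0$, the sum $d^{-1/2}\sum_{i\le d}Y_i$ converges in law to $y+\sqrt{3\tau_0}\,g_1$. This proves \eqref{eq:profile}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{bakhshi} M. Bakhshi, J. Ostrowski and K. Tikhomirov (2024). On the optimal objective value of random linear programs. arXiv:2401.17530.

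\bibitem{balestriero} R. Balestriero, J. Pesenti and Y. LeCun (2021). Learning in high dimension always amounts to extrapolation. arXiv:2110.09485.

\bibitem{barany} I. B\'ar\'any and D. G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika} 35, 274--291.

\bibitem{bonnet} G. Bonnet, Z. Kabluchko and N. Turchi (2021). Phase transition for the volume of high-dimensional random polytopes. \emph{Random Structures Algorithms} 58, 648--663.

\bibitem{borgwardt} K. H. Borgwardt (1987). \emph{The Simplex Method: A Probabilistic Analysis}. Springer.

\bibitem{brazitikos} S. Brazitikos, A. Giannopoulos and M. Pafis (2024). Threshold for the expected measure of random polytopes. \emph{Math. Ann.} 388.

\bibitem{campi} M. C. Campi and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 1211--1230.

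\bibitem{carnal} H. Carnal (1970). Die konvexe H\"ulle von $n$ rotationssymmetrisch verteilten Punkten. \emph{Z. Wahrscheinlichkeitsth.} 15, 168--176.

\bibitem{dasgupta} S. Dasgupta and A. Gupta (2003). An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms} 22, 60--65.

\bibitem{donoho} D. L. Donoho and J. Tanner (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. \emph{J. Amer. Math. Soc.} 22, 1--53.

\bibitem{dwyer} R. A. Dwyer (1991). Convex hulls of samples from spherically symmetric distributions. \emph{Discrete Appl. Math.} 31, 113--132.

\bibitem{efron} B. Efron (1965). The convex hull of a random set of points. \emph{Biometrika} 52, 331--343.

\bibitem{goldstein} L. Goldstein, I. Nourdin and G. Peccati (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Prob.} 27, 1--47.

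\bibitem{hayakawa} S. Hayakawa, T. Lyons and H. Oberhauser (2023). Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Prob. Theory Relat. Fields} 185, 705--746.

\bibitem{jewell} N. P. Jewell and J. P. Romano (1982). Coverage problems and random convex hulls. \emph{J. Appl. Prob.} 19, 546--561.

\bibitem{k-angles} Z. Kabluchko (2021). Angles of random simplices and face numbers of random polytopes. \emph{Adv. Math.} 380, 107612.

\bibitem{k-zero} Z. Kabluchko (2023). Face numbers of high-dimensional Poisson zero cells. \emph{Proc. Amer. Math. Soc.} 151, 401--415.

\bibitem{k-brownian} Z. Kabluchko (2026). Brownian convex hulls in arbitrary dimension: absorption and intersection probabilities. arXiv:2611.00381.

\bibitem{schange} Z. Kabluchko and P. Schange (2025). Angles of orthocentric simplices. arXiv:2505.05048.

\bibitem{steigenberger} Z. Kabluchko and D. A. Steigenberger (2025). Beta polytopes and beta cones: an exactly solvable model in geometric probability. arXiv:2503.22488.

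\bibitem{kz-volume} Z. Kabluchko and D. Zaporozhets (2019). Expected volumes of Gaussian polytopes, external angles, and multiple order statistics. \emph{Trans. Amer. Math. Soc.} 372, 1709--1733.

\bibitem{kz-absorption} Z. Kabluchko and D. Zaporozhets (2020). Absorption probabilities for Gaussian polytopes and regular spherical simplices. \emph{Adv. Appl. Prob.} 52, 588--616.

\bibitem{pafis} M. Pafis (2026). Random polytopes under wet-part doubling. arXiv:2612.01179.

\bibitem{pivovarov} P. Pivovarov (2007). Volume thresholds for Gaussian and spherical random polytopes and their duals. \emph{Studia Math.} 183, 15--34.

\bibitem{prekopa} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 335--343.

\bibitem{ruben} H. Ruben and R. E. Miles (1980). A canonical decomposition of the probability measure of sets of isotropic random points in $\R^n$. \emph{J. Multivariate Anal.} 10, 1--18.

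\bibitem{schneider} R. Schneider and W. Weil (2008). \emph{Stochastic and Integral Geometry}. Springer.

\bibitem{stojnic} M. Stojnic (2016). Random linear systems with sparse solutions -- finite dimensions. arXiv:1612.06344.

\bibitem{wendel} J. G. Wendel (1962). A problem in geometric probability. \emph{Math. Scand.} 11, 109--111.

\bibitem{zhao} F. Zhao, X. Tong and S.-L. Huang (2024). On the expected number of facets for the convex hull of samples from spherically symmetric distributions. arXiv:2402.09436.

\end{thebibliography}
\end{document}
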